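\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1:} }{\hfill$\square$\par\medskip}
\newcommand{\X}{\mathcal X}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The Effective Depth of Pulse-Based Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pulse-based quantum neural network can hold arbitrarily many layers within a fixed duration. We determine how many of these layers count. We treat two models of fixed dimension: the fully controllable model of Tao, Hu and Wu, with linearly independent encoding Hamiltonians and unrestricted control amplitudes, and a qubit with modulated encoding and bounded amplitudes. For $m$ input variables, any error $\epsilon$ below a constant, and duration $T\ge\max\{1,\log(T/\epsilon)\}$, we prove that the gate depth needed to reproduce all pulse outputs is $\Theta(T\log^{m-1}(T/\epsilon))$. Thus pulses gain at most a constant factor for one variable, but an unbounded factor for two or more, even at fixed accuracy. The full gain is available in function approximation. A function with values strictly inside the range of the observable can be approximated in duration $O(\log(1/\epsilon))$ if and only if it is analytic, whereas gates need depth $\Omega(\log^m(1/\epsilon))$ in the worst case. For H\"older smoothness $s$, the optimal duration among pulses that depend continuously on the target is $\Theta(\epsilon^{-m/s}/\log^{m-1}(1/\epsilon))$. The optimal pulses follow fractal paths in frequency space.
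\end{abstract}

\section{Introduction}

Coherence time limits what a quantum learning model can compute. A gate-based data re-uploading network~\cite{perez} whose layers each take a fixed time has depth proportional to its running time. A model parameterized by control pulses escapes this constraint, because its waveform can be divided ever more finely.

Tao, Hu and Wu~\cite{thw} proposed that this unlimited depth makes pulse-based quantum neural networks (QNNs) more expressive than gate-based ones. They derived universal approximation from ensemble controllability. In univariate simulations they found that pulses were more than twice as fast as gates, and that refining the waveform eventually stopped helping. Universality cannot explain these observations, since both kinds of network are universal. The question left open is quantitative: how many gate layers is a pulse of duration $T$ worth?

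Later work on pulse-based models concerns symmetry and trainability~\cite{tw,tww}, or the effect of pulse parameters on Fourier coefficients~\cite{strobl}. Ensemble control theory supplies controllability theorems~\cite{likhaneja,bcr} and explicit error estimates for one-parameter families~\cite{liang}. For gate-based networks there are Fourier descriptions and approximation rates~\cite{schuld,yu22,yu24}. Closest to our question, Liu and Pira~\cite{liupira} replace each tunable upload by polylogarithmically many fixed uploads. That cost grows with the number of layers replaced, so it gives no bound in terms of duration alone. Simulations of continuous-time queries~\cite{lee,bccks} do give such bounds, but they count oracle calls and use extra registers. We know of no earlier matching bounds on a fixed register.

In this paper we show, for the two models defined in Section~\ref{sec:models}, that a pulse of duration $T\ge\log(T/\epsilon)$ is worth
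\[
\Theta\bigl(T\log^{m-1}(T/\epsilon)\bigr)
\]
layers at small error $\epsilon$, where $m$ is the number of input variables. Every pulse can be compiled to this depth, and some pulses require it. We then obtain the optimal duration for analytic targets and, among continuous design rules, for H\"older targets.

The gain comes from the geometry of frequency space. As in magnetic resonance imaging~\cite{kspace}, a weak pulse deposits Fourier components along a path whose length is the duration. A path of length $q$ meets only $O(q)$ lattice frequencies. It can, however, visit about $q^m$ points of a Cantor set, and these imitate all $q^m$ nearby lattice frequencies with weights of size $e^{O(q)}$. We can afford $q$ of order $\log(T/\epsilon)$. Such imitation is a form of superoscillation~\cite{berry}, and the choice of path is inspired by the existence of non-pluripolar curves~\cite{df}.

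Section~\ref{sec:models} defines the models and states the main theorem. Section~\ref{sec:synthesis} constructs the pulses. Section~\ref{sec:power} proves the main theorem and the approximation rates, and Section~\ref{sec:end} discusses their scope.

\section{Pulse-based and gate-based QNN models}\label{sec:models}

Let $\X=[-1,1]^m$. Consider a $d$-level system with Hamiltonian
\begin{equation}\label{eq:model}
H(t;x)=\sum_{j=1}^m w_j(t)x_jD_j+\sum_{\mu=1}^p\theta_\mu(t)H_\mu,\qquad |w_j(t)|\le1,
\end{equation}
where $D_j,H_\mu$ are traceless Hermitian matrices. A pulse consists of $K$ constant subpulses, of arbitrary lengths with sum $T$. If $U(x)$ is its propagator, its output is $\langle0|U(x)^\dagger MU(x)|0\rangle$. The observable $M$ has extreme eigenvalues $\pm1$. We study two cases.
\begin{description}
\item[Model I.] Here $w_j\equiv1$, the $D_j$ are linearly independent, the $iH_\mu$ generate $su(d)$, and the amplitudes $\theta_\mu$ are unrestricted. This is the setting of \cite[Theorem 2]{thw}. Independence is necessary for universality, since otherwise distinct inputs give the same Hamiltonian.
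\item[Model II.] Here $d=2$ and $H=(w(t)\cdot x)\sigma_z+\theta_1(t)\sigma_x+\theta_2(t)\sigma_y$, with $|\theta_1|,|\theta_2|\le1$. The encoding is modulated, as in~\cite{tww}, and all amplitudes are bounded.
\end{description}
Let $\mathcal P_T$ be the set of outputs of pulses of duration at most $T$, with no restriction on $K$.

A gate-based network of depth $L$ has the same state and observable, and the propagator
\[
u_LS_L(x)\cdots u_1S_1(x)u_0,\qquad S_l(x)=\exp\Bigl(-i\sum_jx_jA_{lj}\Bigr).
\]
All gates $u_l\in SU(d)$ and all Hermitian matrices $A_{lj}$ with $\|A_{lj}\|\le1$ are trainable. Let $\mathcal G_L$ be its set of outputs. Our constructions use only weighted $z$-rotations as uploads.

Errors are measured in the supremum norm on $\X$. The $\epsilon$-entropy of a class is the logarithm of the least number of balls of radius $\epsilon$ that cover it~\cite{kt}. Constants $c,C>0$ may depend on the model, including $m$ and $d$, and may change from line to line.

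\begin{theorem}\label{thm:main}
For Model I and Model II there are $\epsilon_0,c,C>0$ with the following properties. Let $0<\epsilon\le\epsilon_0$, $T\ge1$ and $k=\log(T/\epsilon)$, and suppose that $T\ge k$.
\begin{enumerate}
\item[(a)] Every $f\in\mathcal P_T$ is within $\epsilon$ of $\mathcal G_L$ for some $L\le CTk^{m-1}$.
\item[(b)] Some $f\in\mathcal P_T$ has distance greater than $\epsilon$ from $\mathcal G_L$ for all $L\le cTk^{m-1}$.
\item[(c)] If $m\ge2$, the $\epsilon$-entropy of $\mathcal P_T$ lies between $cTk^m$ and $CTk^m$.
\end{enumerate}
\end{theorem}

For example, the univariate qubit $x\sigma_z+\theta_1\sigma_x+\theta_2\sigma_y$ of~\cite{thw} has effective depth $\Theta(T)$. Their bivariate qubit $x_1\sigma_x+x_2\sigma_y+\theta_1\sigma_x+\theta_2\sigma_z$ has effective depth $\Theta(T\log T)$ at every fixed error $\epsilon\le\epsilon_0$.

\section{Synthesis of short pulses}\label{sec:synthesis}

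\subsection{Paths in frequency space}

Fix a two-dimensional subspace containing $|0\rangle$, with $\sigma_z|0\rangle=|0\rangle$, and extend the Pauli matrices by zero on its complement. Put $\sigma_\pm=(\sigma_x\pm i\sigma_y)/2$. A \emph{sequence} is a product of three kinds of factor:
\[
Z(\xi)=e^{i(\xi\cdot x)\sigma_z/2}\quad(\xi\in\mathbb R^m),\qquad
R(v)=e^{v\sigma_+-\bar v\sigma_-}\quad(v\in\mathbb C),\qquad u\in SU(d).
\]
These have \emph{length} $\|\xi\|_1$, $|v|$ and $1$, respectively. The length of a sequence is the sum of the lengths of its factors, and its \emph{size} is their number. Inversion preserves both. After long uploads are split, a sequence is a gate-based network of depth at most its size plus its length.

We say that a model has \emph{commuting encoding} if the $D_j$ commute. This includes Model II.

\begin{lemma}\label{lem:emulate}
In both models, a sequence of length $\ell$ and size $n$ is a uniform limit on $\X$ of propagators of pulses of duration $O(\ell)$. With commuting encoding, $O(n)$ subpulses suffice. The pulse parameters can be chosen continuously in the angles of the sufficiently small factors $R(v)$.
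\end{lemma}
\begin{pf}
In Model II, $Z(\xi)$ and $R(v)$ are single subpulses, and Euler angles give any $u$ with three subpulses of bounded duration.

In Model I, the Lie rank condition gives a product map $(s_1,\dots,s_N)\mapsto\prod_le^{-is_lH_{\mu_l}}$ with a regular point. By appending an inverse, we may take its value there to be $I$. It therefore has a continuous right inverse on a neighborhood of $I$, and a bounded power of this neighborhood is $SU(d)$. Each factor is a limit of single subpulses of vanishing duration. This handles the constant gates.

The adjoint representation is absolutely irreducible, so by Burnside's theorem the maps $\mathrm{Ad}\,u$ span all real linear maps on traceless Hermitian matrices. Their nonnegative combinations already give this span, because the sum of $\mathrm{Ad}\,u$ over the generalized Pauli matrices is zero. Since the $D_j$ are independent, we can write
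\[
-(\xi\cdot x)\sigma_z/2=\sum_lt_l\,u_l\Bigl(\sum_jx_jD_j\Bigr)u_l^\dagger,\qquad t_l\ge0,\quad\sum_lt_l\le C\|\xi\|_1,
\]
with boundedly many terms. The Trotter formula now gives $Z(\xi)$. If the $D_j$ commute, first conjugate them into a basis that diagonalizes $\sigma_z$. The same argument applies to permutation matrices acting on traceless diagonal matrices. The terms then commute, and no Trotter subdivision is needed.
\end{pf}

If a sequence approximates $e^{ig(x)\sigma_y}$, one more constant gate, taking the two basis states to extreme eigenvectors of $M$, gives an output that approximates $\cos2g(x)$.

Our basic sequence is
\begin{equation}\label{eq:path}
\prod_lZ(\xi_l)R(v_l)Z(-\xi_l)=\prod_l\exp\bigl(v_le^{i\xi_l\cdot x}\sigma_+-\bar v_le^{-i\xi_l\cdot x}\sigma_-\bigr).
\end{equation}
Adjacent uploads merge. Its length is thus $\sum_l|v_l|$ plus the length of the closed path $0,\xi_1,\xi_2,\dots,0$. The next lemma provides the paths.

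\begin{lemma}\label{lem:cantor}
For every $q\ge1$ there is a set $\mathcal C_q\subset[0,q]^m$ of $O(q^m)$ points, lying on a closed path through $0$ of length $O(q)$, with the following property. For every $\xi\in\mathbb C^m$ with $|\xi_j|\le q$ there are weights $v_\zeta$ such that $\sum_\zeta|v_\zeta|\le e^{Cq}$ and
\[
\Bigl|e^{i\xi\cdot x}-\sum_{\zeta\in\mathcal C_q}v_\zeta e^{i\zeta\cdot x}\Bigr|\le e^{-q}\qquad(x\in\mathbb C^m,\ |x_j|\le2).
\]
\end{lemma}
\begin{pf}
Let $\rho=4^{-m}$, and let $n=2^h\in[C_1q,2C_1q]$ for a large constant $C_1$. Let $E$ consist of the $n$ numbers $\sum_{l=1}^he_l\rho^l$ with $e_l\in\{0,1\}$, and put $\mathcal C_q=qE^m$. Two points of $E$ that first differ in digit $l$ have distance between $\rho^l/2$ and $2\rho^l$.

Order $E^m$ lexicographically by its digit vectors in $\{0,1\}^m$. Fewer than $2^{ml}$ consecutive pairs first differ in digit $l$. The resulting path has length at most $2m\sum_l(2^m\rho)^l\le2m$, and closing it adds at most $m$.

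The product of the distances from a point of $E$ to all the others is at least
\[
\prod_{l=1}^h(\rho^l/2)^{n2^{-l}}\ge(\rho^2/2)^n.
\]
Hence each Lagrange basis polynomial for $E$ is bounded by $(4/\rho^2)^n$ on the unit disc. Interpolate $t\mapsto e^{iqtx_j}$ on $E$ and evaluate at $t=\xi_j/q$. The weights do not depend on $x_j$ and have total modulus $e^{O(q)}$. By the Hermite--Genocchi formula, the error is at most $(4q)^ne^{2q}/n!$. Multiply these $m$ approximations. Since $|e^{i\xi_jx_j}|\le e^{2q}$, the total error is at most $e^{-q}$ when $C_1$ is large.
\end{pf}

\subsection{Rotations about a fixed axis}

We next implement $e^{iF(x)\sigma_y}$ for a trigonometric polynomial $F$, which need not be small. Fix $\omega>0$, and let $F=\sum_nc_ne^{i\omega n\cdot x}$ be real, with $n\in\mathbb Z^m$ and $|n_j|\le\Omega$. For an integer $q\ge1$, a \emph{$q$-row} of $F$ is the sum of the terms with prescribed values of $\lfloor n_2/q\rfloor,\dots,\lfloor n_m/q\rfloor$. We write $\|\cdot\|_\infty$ for the supremum over $\mathbb R^m$.

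\begin{lemma}\label{lem:rows}
There is $c_1>0$ such that the following holds for each fixed integer $r\ge1$ and all sufficiently small $\delta$. Suppose that $q\le c_1\log(1/\delta)$, that $q\le\Omega\le\delta^{-r}$, and that every $q$-row $G$ of $F$ has $\|G\|_\infty\le\delta$. Then a sequence of length $O(\Omega^m/q^{m-1})$ and size $O(\Omega^m)$ approximates $e^{iF\sigma_y}$ on $\X$ within
\[
\delta^r+e^{-q}\|F\|_\infty.
\]
For $q=1$ the second term can be omitted. The sequence depends on $F$ only through small angles $v$, which are real-linear in $F$.
\end{lemma}
\begin{pf}
\emph{Step 1: moving the frequencies.} Write $n=ql+e$ with $e\in\{0,\dots,q-1\}^m$. Then $F=\sum_ee^{i\omega e\cdot x}F_e$, where $F_e$ has frequencies in $\omega q\mathbb Z^m$. Each summand is an average of translates of $F$ with unimodular weights, so $\|F_e\|_\infty\le\|F\|_\infty$. The same holds for each row.

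Replace each $e^{i\omega e\cdot x}$ by its approximation from Lemma~\ref{lem:cantor}, with parameter $(\omega+m+1)q$. This changes $F$ on $\X$ by at most $e^{-q}\|F\|_\infty$. For $q=1$ no replacement is needed. A row $G$ becomes
\[
\tilde G=\sum_\zeta e^{i\zeta\cdot x}G_\zeta,\qquad G_\zeta=\sum_{l_1}v_{l_1,\zeta}e^{i\omega ql\cdot x},\qquad\sum_\zeta\|G_\zeta\|_\infty\le e^{Cq}\delta\le\delta^{3/4},
\]
provided $c_1$ is small. There are $O((\Omega/q)^{m-1})$ rows, and the rotations $e^{i\re\tilde G\,\sigma_y}$ commute. It suffices to implement each of them with error $O(\delta^{mr+1})$, length $O(\Omega)$ and size $O(\Omega q^{m-1})$.

\emph{Step 2: traversing a row.} Use \eqref{eq:path} with frequencies $\omega ql+\zeta$ and angles $\lambda v_{l_1,\zeta}$. Visit the translated Cantor sets in order of $l_1$. For real $|\lambda|\le1$, this has the required length and size. Fix $x\in\X$ and continue the product analytically in $\lambda$. We claim that it is bounded on the disc $|\lambda|\le\delta^{-1/2}$.

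We use the following estimate. If $g$ is a univariate trigonometric polynomial, and $g_J$ are its parts on consecutive frequency blocks $J$ of equal size $h$, then
\begin{equation}\label{eq:square}
\Bigl(\sum_J|g_J(t)|^2\Bigr)^{1/2}\le C\log(2h)\|g\|_\infty.
\end{equation}
Indeed, $\sum_Ja_Jg_J$ is the convolution of $g$ with a kernel of modulus $|Q(s)||A(hs)|$, where $Q(s)=\sum_{j<h}e^{ijs}$ and $A$ has Fourier coefficients $a_J$. Split the circle into $h$ equal arcs. The maxima of $|Q|$ on these arcs sum to $O(h\log(2h))$, and the integral of $|A(hs)|$ on each is $O(\|a\|_2/h)$. Duality gives \eqref{eq:square}.

For a dyadic block $J$ of indices $l_1$, write the corresponding partial product as $I+\lambda X_J+E_J$, where $\lambda X_J$ is its linear term. By \eqref{eq:square} and Minkowski's inequality, the blocks of any one level satisfy
\[
\sum_J\|\lambda X_J\|^2\le C\delta^{1/2}\log^2(2\Omega).
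\]
Let $\eta_h=\sum_{|J|=2^h}\|E_J\|$. The inequalities of Minkowski and Bessel give
\[
\eta_0\le|\lambda|^2\sum_{l_1}\Bigl(\sum_\zeta|v_{l_1,\zeta}|\Bigr)^2\le\delta^{1/2}.
\]
If $J$ has halves $J',J''$, then $E_J=E_{J'}+E_{J''}+(\lambda X_{J'}+E_{J'})(\lambda X_{J''}+E_{J''})$. Therefore
\[
\eta_{h+1}\le\eta_h+\eta_h^2+C\delta^{1/2}\log^2(2\Omega).
\]
There are $O(\log(1/\delta))$ levels, so all $\eta_h\le\delta^{1/3}$ for small $\delta$. This proves the claim.

\emph{Step 3: raising the order.} Follow this sequence by the one with negated frequencies and conjugated angles, and use $\lambda/2$ in both. The result $S(\lambda)$ is bounded on the same disc, with $S(0)=I$ and $S'(0)=X=i\re\tilde G\,\sigma_y$. Its inverse is also bounded, since its determinant is one.

We use a recursion of the kind introduced by Suzuki~\cite{suzuki}. If $S(\lambda)=e^{\lambda X}+O(\lambda^h)$ with $h\ge2$, then
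\[
S(a\lambda)^{2^h}S(2a\lambda)^{-1}=e^{\lambda X}+O(\lambda^{h+1}),\qquad a=(2^h-2)^{-1}.
\]
Repeat this up to $h=2mr+2$. The length, the size and the bound on the disc change by constants depending on $r$. Since $\|\lambda X\|\le1$ on the disc, the Schwarz lemma bounds the error at $\lambda=1$ by $O(\delta^{h/2})$.
\end{pf}

\subsection{Correction of analytic errors}

To reach exponential accuracy we use a Newton iteration on shrinking complex domains, as in KAM theory. Products of functions will be formed by group commutators, as in the Solovay--Kitaev algorithm~\cite{dn}.

We need one result from univariate quantum signal processing~\cite{haah}, which goes back to the Shinnar--Le Roux algorithm~\cite{slr}:
\begin{quote}
(QSP) An $SU(2)$-valued trigonometric polynomial of degree $N$ in a real variable $z$ is a product of at most $2N$ factors $e^{iz\sigma_z/2}$, interleaved with constant matrices in $SU(2)$.
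\end{quote}
It is therefore a sequence of length and size $O(N)$.

Write $h^*(z)=\overline{h(\bar z)}$, and call $h$ real if $h=h^*$. Fix $\beta\ge4$. For $1\le a\le2$, define the rhombus
\[
\mathcal D(a)=\{z\in\mathbb C:|\re z|+\beta|\im z|\le a\}.
\]
A \emph{target} on $\mathcal D(a)^m$ is a matrix function that is holomorphic near this set and lies in $SU(d)$ at real points. Constants in this subsection may depend on $\beta$.

\begin{lemma}\label{lem:newton}
There are $c_2,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $1/\kappa\le\Delta\le1/\beta$ and $1+\Delta\le a\le2$. Let $V$ be a target with $\|V-I\|\le e^{-\kappa}$ on $\mathcal D(a)^m$. Then there is a sequence $W$ of length $O(\kappa\Delta^{-m-2})$ and size $O(\kappa^m\Delta^{-m-2})$ such that
\[
\|W^{-1}V-I\|\le e^{-(1+c_2)\kappa}\quad\text{on }\mathcal D(a-\Delta)^m.
\]
\end{lemma}
\begin{pf}
Put $b=c_2\kappa$. Constants in exponents below do not depend on $c_2$. Polynomial factors in $\kappa$ and $1/\Delta$ are absorbed by choosing $\kappa_0$ last.

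Choose a basis of $su(d)$ consisting of conjugates $E$ of $i\sigma_y$. Then $\log V=e^{-\kappa}\sum_EF_EE$, with real functions $F_E=O(1)$. Fix one component $F=F_E$.

\emph{Step 1: separating the variables.} The four sides of $\mathcal D(a)$ lie on the lines $\re(\nu t)=a$, where $\nu=\pm1\pm i\beta$. For $t$ on such a side and $z\in\mathcal D(a-\Delta)$,
\[
\frac1{t-z}=\nu\int_0^\infty e^{-s\nu(t-z)}\,ds,\qquad|e^{-s\nu(t-z)}|\le e^{-s\Delta}.
\]
Insert this in Cauchy's formula for $F$ in each variable. Truncating at $S=b\lceil3/\Delta\rceil$ costs $O(\Delta^{-m}e^{-3b})$. Now write $s=lb+s'$ with $0\le s'<b$. The truncated formula becomes a sum of $O(\Delta^{-m})$ terms
\begin{equation}\label{eq:term}
\psi_1(x_1)\cdots\psi_m(x_m)P(x),\qquad\psi_j(z)=e^{l_jb(\nu_jz-a)}.
\end{equation}
Here $P$ is an integral of the functions $\prod_je^{-s_j'\nu_j(t_j-x_j)}$ against a measure of total variation $O(b^m)$. Thus $|\psi_j|\le1$ and $P=O(b^m)$ on $\mathcal D(a)^m$.

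Apply Lemma~\ref{lem:cantor} with $q=|\nu|b\ge4b$ under this integral. It approximates $P$ within $O(b^me^{-4b})$ by an exponential sum $\tilde P$ with frequencies in $\mathcal C_q$ and coefficients of total modulus $e^{O(b)}$.

\emph{Step 2: making the univariate factors periodic.} Put $\Lambda=S/\Delta$ and
\begin{equation}\label{eq:cutoff}
\chi(z)=\sqrt{\Lambda/\pi}\int_{-a}^ae^{-\Lambda(z-t)^2}\,dt.
\end{equation}
For $z\in\mathcal D(a-\Delta)$ and real $|t|\ge a$, we have $\re(z-t)^2\ge\Delta^2+(|t|-a)^2$. Hence $|1-\chi(z)|\le e^{-3b}$ there. For general $z$, let $y=|\im z|$ and let $\tau$ be the distance from $\re z$ to $[-a,a]$. Then
\[
|\chi(z)\psi_j(z)|\le\exp\bigl(\Lambda(y^2-\tau^2)+S(\tau+\beta y)\bigr).
\]
Consider the periodic function $\sum_{n\in\mathbb Z}(\chi\psi_j)(z+2\pi n)$. Since $\beta S\le\Lambda$ and $S\Delta\le4b$, it is $O(e^b)$ on the real line and $O(e^{3\Lambda})$ for $y\le1$. On $\mathcal D(a)$ we have $y\le1/2$, and the terms with $n\ne0$ contribute $O(e^{-\Lambda})$.

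Truncate its Fourier series at degree $\lceil8\Lambda\rceil$. We obtain a trigonometric polynomial $B_j$ with
\[
\deg B_j=O(b\Delta^{-2}),\qquad\|B_j\|_A\le e^{2b},\qquad|B_j-\psi_j|=O(e^{-3b})\text{ on }\mathcal D(a-\Delta),
\]
where $\|\cdot\|_A$ is the sum of the moduli of the Fourier coefficients.

Substitute $B_j$ and $\tilde P$ in \eqref{eq:term}, and average the whole expansion with its image under $*$. Split each factor $h$ as $\frac{h+h^*}2+i\frac{h-h^*}{2i}$. This shows that, on $\mathcal D(a-\Delta)^m$, the function $F$ is within $e^{-2b}$ of a sum of $O(\Delta^{-m})$ products $B_1\cdots B_m\tilde P$ with \emph{real} factors. The degree and coefficient bounds persist, $|B_j|\le2$ on this domain, and $\tilde P$ has frequencies in $\pm\mathcal C_q$.

\emph{Step 3: implementing the factors.} Put $u=e^{-\kappa/(m+1)}$. Formula \eqref{eq:path} gives a sequence of length $O(b)$ and size $O(b^m)$ equal to
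\[
I+iu\tilde P\sigma_y+O(u^2e^{Cb})\quad\text{on }\mathcal D(a)^m.
\]
For $B=B_j$, the Fej\'er--Riesz theorem gives $AA^*=1-u^2B^2$. Here $A$ is a polynomial in $e^{iz}$ of degree at most $2\deg B$, with positive constant term and no zeros for $\im z\ge0$. By (QSP), the matrix
\[
\begin{pmatrix}A&uB\\-uB&A^*\end{pmatrix}
\]
is a sequence of length and size $O(b\Delta^{-2})$.

The Fourier series of $\log A$ consists of the positive frequencies of $\log(1-u^2B^2)$ and half its constant term. Hence $A=1+O(u^2e^{4b})$ for $\im z\ge0$, and the same holds for $A^*$ when $\im z\le0$. The identity $AA^*=1-u^2B^2$ extends both estimates to all of $\mathcal D(a-\Delta)$. The matrix is therefore $I+iuB\sigma_y+O(u^2e^{4b})$ there.

\emph{Step 4: multiplying the factors.} For small matrices $X,Y$, the group commutator of $I+X$ and $I+Y$ is
\[
I+[X,Y]+O\bigl(\|X\|\|Y\|(\|X\|+\|Y\|)\bigr).
\]
Take $m$ nested commutators of the sequences from Step 3, using constant gates to make the two axes perpendicular each time. Absorb the factor $\pm2^m$ in $\tilde P$, and conjugate the final axis to $E$. This gives
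\[
I+e^{-\kappa}B_1\cdots B_m\tilde P\,E+O(e^{-\kappa}ue^{Cb}).
\]
The product $W$ over all terms and components has the stated length and size. It satisfies $\|W-V\|\le Ce^{-\kappa}(e^{-2b}+ue^{Cb})$. Choose $c_2$ so small that $ue^{Cb}\le e^{-2b}$, and then choose $\kappa_0$ large.
\end{pf}

In an iteration with $J$ stages we shrink the domain by the amounts
\begin{equation}\label{eq:schedule}
\Delta_j=\Delta_*\bigl((j+1)^{-2}+(J-j)^{-2}\bigr),\qquad0\le j<J.
\end{equation}
Their sum is at most $4\Delta_*$. The first term keeps the early stages admissible. The second keeps the last and most expensive stages free of logarithmic losses.

\begin{corollary}\label{cor:analytic}
Let $V$ be a target on $\mathcal D(a)^m$, where $1<a\le2$. For every $k\ge1$ there is a sequence $W$ of length $O(k)$ and size $O(k^m)$ with $\|W^{-1}V-I\|\le e^{-k}$ on $\mathcal D(\frac{1+a}2)^m$. The constants depend on $V$ only through bounds for $V$ and its first derivatives on $\mathcal D(a)^m$.
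\end{corollary}
\begin{pf}
Fix $\Delta_*\le\min\{(a-1)/8,1/(2\beta)\}$. Put $\kappa_j=\kappa_*(1+c_2)^j$, with $\kappa_*\ge\kappa_0$ so large that $\kappa_j\Delta_*\ge(j+1)^2$ for all $j$. Write
\[
V(x)=V(0)\prod_{l=1}^nV\bigl((l-1)x/n\bigr)^{-1}V(lx/n).
\]
For a large constant $n$, every factor in the product is within $e^{-\kappa_*}$ of $I$. Apply Lemma~\ref{lem:newton} repeatedly to each factor, with the schedule \eqref{eq:schedule} and the least $J$ such that $\kappa_J\ge k+C$. For $h=1$ and $h=m$,
\[
\sum_{j<J}\kappa_j^h\Delta_j^{-m-2}\le C\kappa_J^h\sum_{l\ge1}(1+c_2)^{-l}l^{2m+4}=O(k^h).
\]
Multiplying the $n$ approximations increases the error by a bounded factor.
\end{pf}

\section{The expressive power of pulses}\label{sec:power}

We begin with two counting bounds. A depth-$L$ network has $O(L)$ bounded parameters, and its output is Lipschitz in each of them. Thus
\begin{equation}\label{eq:gateentropy}
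\text{the $\epsilon$-entropy of $\mathcal G_L$ is at most }CL\log(L/\epsilon).
\end{equation}
For a pulse of duration $\ell$, only the imaginary part of the input affects the norm of the state. Whatever the control amplitudes,
\begin{equation}\label{eq:growth}
\|U(z)^{\pm1}\|\le\exp\bigl(C_0\ell\max_j|\im z_j|\bigr)\qquad(z\in\mathbb C^m).
\end{equation}
The output extends to an entire function on replacing $U^\dagger$ by $U^{-1}$.

Let $T\ge1$ and $k=\log(T/\epsilon)$, with $\epsilon$ small. Divide a pulse of duration at most $T$ into $\lceil T/k\rceil$ equal blocks. By \eqref{eq:growth} and Cauchy's estimate, the Taylor coefficients of each block propagator are at most $e^{Ck}2^{-|\alpha|}$. Its Taylor polynomial of degree $O(k)$ therefore approximates it within $e^{-2k}$ on $\X$. Altogether we obtain
\begin{equation}\label{eq:coordinates}
O\bigl((T+k)k^{m-1}\bigr)\text{ real coefficients}
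\end{equation}
that depend continuously on the pulse and determine its output within $\epsilon/2$. Rounding them to precision $e^{-Ck}$ shows that
\begin{equation}\label{eq:pulseentropy}
\text{the $\epsilon$-entropy of $\mathcal P_T$ is at most }C(T+k)k^m.
\end{equation}

\subsection{Comparison with gate-based models}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
By decreasing $\epsilon_0$, we may assume that $k$, and hence $T$, is large.

\emph{Part (a) for $m\ge2$.} Choose $J$ with $k\le2^J<2k$. Pad the evolution by the identity so that its duration is a multiple of $2^J$. Take $\beta=4$. We claim that every dyadic block $U$ of duration $2^j$, $0\le j\le J$, has an approximating sequence $W$ with
\[
\|W^{-1}U-I\|\le e^{-\Gamma2^j}\quad\text{on }\mathcal D(a_j)^m,
\]
where $\Gamma$ is a large constant and $a_j\ge1$. For $j=0$, Corollary~\ref{cor:analytic} and \eqref{eq:growth} give this with $a_0=3/2$, at bounded cost per block.

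For two adjacent blocks of level $j$,
\[
(W_2W_1)^{-1}U_2U_1=(W_1^{-1}U_1)\,U_1^{-1}(W_2^{-1}U_2)U_1.
\]
By \eqref{eq:growth}, this is within $3e^{-(\Gamma-2C_0)2^j}\le e^{-\Gamma2^{j-1}}$ of $I$. Fix $n_0$ with $(1+c_2)^{n_0}\ge4$, and apply Lemma~\ref{lem:newton} to this residual $n_0$ times. Each time use $\Delta_j$ from \eqref{eq:schedule}, with $\Delta_*=1/(8n_0)$. These applications are admissible for large $\Gamma$, and they prove the claim at level $j+1$. The total decrease of $a_j$ is at most $1/2$.

The sum of all lengths and sizes is at most
\[
CT+C\sum_{j<J}\frac T{2^j}\,2^{jm}(J-j)^{2m+4}=O(Tk^{m-1}),
\]
where we used $m\ge2$. On $\X$ all blocks are unitary, so their errors add. The output error is at most $2Te^{-\Gamma k}\le\epsilon$.

\emph{Parts (b) and (c) for $m\ge2$.} The upper bound in (c) is \eqref{eq:pulseentropy}. For the lower bound, take a small constant $c_3$ and set
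\[
q=\lfloor c_3k\rfloor,\qquad\Omega=\lfloor(c_3Tq^{m-1})^{1/m}\rfloor,\qquad N=\Omega^m,\qquad\alpha=\epsilon e^{q/2}/\sqrt N.
\]
Then $q\le\Omega\le T$. Let
\[
F(x)=\sum_{n\in\{1,\dots,\Omega\}^m}c_n\cos(2\pi n\cdot x),
\]
with independent coefficients uniform in $[-\alpha,\alpha]$. Apply Hoeffding's inequality on a grid of size $\Omega^{O(1)}$, with a union bound over the $q$-rows $G$. With probability at least $1/2$,
\[
\|F\|_\infty\le C\alpha\sqrt{Nk}\le\epsilon e^q,\qquad
\|G\|_\infty\le C\alpha\sqrt{\Omega q^{m-1}k}\le\epsilon e^qT^{-1/4}\le e^{-k/8}
\]
for all rows. Here we used $(q/\Omega)^{(m-1)/2}\le C(q/T)^{1/4}$. Call such $F$ good.

Apply Lemma~\ref{lem:rows} with $\delta=e^{-k/8}$ and $r=8$, append the rotation $e^{i\pi x_1\sigma_y/4}$, and use Lemma~\ref{lem:emulate}. For small $c_3$ the duration is at most $T$. Thus, for every good $F$, the class $\mathcal P_T$ contains a function within $5\epsilon$ of
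\[
f_F(x)=\cos\bigl(2F(x)+\pi x_1/2\bigr).
\]
Suppose that the functions obtained from $F$ and $F'$ lie in one ball of radius $2\epsilon$. Increasing $x_1$ by one preserves $F$ and turns the cosine into minus a sine. Hence $|e^{2iF}-e^{2iF'}|\le C\epsilon$ on a full period cell, and so everywhere. By continuity, $F-F'$ is within $C\epsilon$ of a fixed multiple of $\pi$. That multiple is zero because $F-F'$ has mean zero.

By Parseval's identity, the coefficient vectors of $F$ and $F'$ are at Euclidean distance $O(\epsilon)$. A ball of that radius in $\mathbb R^N$ has volume at most $(C\epsilon/\sqrt N)^N$, while the good vectors have volume at least $(2\alpha)^N/2$. The $2\epsilon$-entropy of $\mathcal P_T$ is therefore at least
\[
N(q/2-C)\ge cTk^m.
\]
This proves (c). If all of $\mathcal P_T$ is within $\epsilon$ of $\mathcal G_L$, then \eqref{eq:gateentropy} gives $L\log(L/\epsilon)\ge cTk^m$. For $L\le Tk^{m-1}$ the logarithm is $O(k)$, and (b) follows.

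\emph{The case $m=1$.} Pulses of duration $T$ approximate $\cos(cTx)$ arbitrarily well, whereas functions in $\mathcal G_L$ are $2L$-Lipschitz. This proves (b).

For (a), let $f\in\mathcal P_T$, so that $|f|\le1$ on $\mathbb R$. Take \eqref{eq:cutoff} with $a=\pi$ and $\Lambda=k$. Its translates by $2\pi\mathbb Z$ form a nonnegative partition of unity on $\mathbb R$. The periodization of $\chi f$ is thus bounded by one on $\mathbb R$ and is within $2e^{-4k}$ of $f$ on $\X$. By \eqref{eq:growth}, it is $e^{O(T)}$ for $|\im z|\le1$. Truncation and a slight rescaling give a real trigonometric polynomial $h$ of degree $O(T)$, with $|h|\le1$, that is within $\epsilon$ of $f$ on $\X$. By the Fej\'er--Riesz theorem, $(1+h)/2=|A|^2$ and $(1-h)/2=|B|^2$. Applying (QSP) to the matrix with rows $(A,B)$ and $(-B^*,A^*)$ gives a network of depth $O(T)$ with output $h$.
\end{pf}

\begin{remark}
For $m\ge2$, the proof of (b) uses only the entropy bound \eqref{eq:gateentropy}. It therefore also applies to circuits with any number of ancillas and the same readout, provided $L$ counts all one- and two-qubit gates, including uploads.
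\end{remark}

\subsection{The approximation of analytic functions}

The full factor $\log^{m-1}(1/\epsilon)$ can be used for natural targets. For analytic functions it removes the number of variables from the exponent.

\begin{theorem}\label{thm:analytic}
Consider Model I or Model II, and let $f:\X\to(-1,1)$.
\begin{enumerate}
\item[(a)] The function $f$ can be approximated within $\epsilon$ in duration $O(\log(1/\epsilon))$, as $\epsilon\to0$, if and only if it extends holomorphically to a neighborhood of $\X$. With commuting encoding, the same pulses can be taken to have $K=O(\log^m(1/\epsilon))$.
\item[(b)] Let $\mathcal A$ be the class of real polynomials bounded by $1/2$ on the polydisc $|z_j|\le2$. The bounds in (a) are uniform on $\mathcal A$ and optimal there. For small $\epsilon$, approximating all of $\mathcal A$ requires $T\ge c\log(1/\epsilon)$. If $T\le1/\epsilon$, it also requires $K\ge c\log^m(1/\epsilon)$. Gate-based networks require $L\ge c\log^m(1/\epsilon)$.
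\end{enumerate}
\end{theorem}
\begin{pf}
If $f$ is analytic, then $g=\frac12\arccos f$ is holomorphic near $\mathcal D(a)^m$ for some $a>1$ and some large $\beta$. Apply Corollary~\ref{cor:analytic} to $e^{ig\sigma_y}$, and then Lemma~\ref{lem:emulate}. For $f\in\mathcal A$ we may take $a=3/2$ and $\beta=4$, with uniform bounds.

Conversely, by \eqref{eq:growth}, an output of duration $O(n)$ is within $e^{-n}$ of its Taylor polynomial of degree $O(n)$ on $\X$. Thus polynomials approximate $f$ at a geometric rate. By Bernstein's theorem, this implies holomorphic extension to a neighborhood of $\X$.

For the duration bound in (b), let an output $h$ approximate $x_1/2$. The entire function $h(z,0,\dots,0)-z/2$ has modulus at most $\epsilon$ on $[-1,1]$, at least $1$ at $z=4$, and at most $Ce^{CT}$ on $|z|\le5$. The two-constants theorem gives $1\le\epsilon^\vartheta(Ce^{CT})^{1-\vartheta}$ for an absolute $\vartheta\in(0,1)$.

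Next, $\mathcal A$ contains every polynomial of degree at most $c\log(1/\epsilon)$ in each variable whose Chebyshev coefficients lie in $[-\sqrt\epsilon,\sqrt\epsilon]$. Each coefficient is at most $2^m$ times the supremum norm. The $2\epsilon$-entropy of $\mathcal A$ is therefore at least $c\log^{m+1}(1/\epsilon)$. With \eqref{eq:gateentropy}, this gives the bound on $L$.

The bound on $K$ follows in the same way once we show that single subpulses have $\eta$-entropy $O(\log((2+T)/\eta))$, and take $\eta=\epsilon/(CK)$. A subpulse is $e^{-i(A(x)+B)}$, with $A$ linear in $x$, $\|A(x)\|=O(T)$, and $B$ possibly large. Suppose that the spectrum of $B$ has a gap of at least $\gamma$. Split $A=A_{\rm d}+A_{\rm o}$ into block-diagonal and off-diagonal parts across this gap. The equation $[B,X]=A_{\rm o}$ has a skew-Hermitian solution with $\|X\|=O(T/\gamma)$, and
\[
e^X(A+B)e^{-X}=A_{\rm d}+B+O(T^2/\gamma).
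\]
So the subpulse is within $O((1+T)^2/\gamma)$ of $e^{-i(A_{\rm d}+B)}$. The latter is unchanged when all eigenvalues of $B$ above the gap are shifted by the same multiple of $2\pi$. Taking $\gamma=C(1+T)^2/\eta$, we may reduce all gaps to at most $\gamma+2\pi$. Up to a phase and an error $\eta/2$, the subpulse then has $O(1)$ polynomially bounded parameters.
\end{pf}

\subsection{The approximation of functions of finite smoothness}

For $s>0$, let $\mathcal H_s$ be the ball of radius $1/2$ in $C^s(\X)$, for a standard H\"older norm that dominates the supremum norm. A \emph{continuous design rule} assigns to each $f\in\mathcal H_s$ a pulse with a fixed number of subpulses. Their amplitudes and lengths must depend continuously on $f$ in the supremum norm. This is the usual stability requirement of nonlinear approximation~\cite{dhm}.

\begin{theorem}\label{thm:holder}
In Model I and Model II, the following hold for small $\epsilon$, with constants depending also on $s$.
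\begin{enumerate}
\item[(a)] A continuous design rule approximates all of $\mathcal H_s$ within $\epsilon$ in duration
\[
T\le C\,\epsilon^{-m/s}/\log^{m-1}(1/\epsilon).
\]
With commuting encoding it also has $K\le C\epsilon^{-m/s}$.
\item[(b)] No continuous design rule improves the order of either bound.
\item[(c)] Even without continuity, the worst-case duration is at least $c\,\epsilon^{-m/s}/\log^m(1/\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{pf}
Extend $g=\frac12\arccos f$ to a function of period $4$, using a linear extension operator bounded in both $C^0$ and $C^s$. Differences of de la Vall\'ee Poussin means give $g=\sum_{j\ge0}F_j$. Here $F_j$ is a real trigonometric polynomial of degree at most $2^j$ in each variable, it is linear in $g$, and $\|F_j\|_\infty\le C2^{-js}$. Keep the terms $j\le J$, where $2^{-Js}$ is a small constant multiple of $\epsilon$. The rotations $e^{iF_j\sigma_y}$ commute, so we implement them separately.

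Put $\delta=2^{-J\min(s,1)/4}$, and take a large constant $r$ in Lemma~\ref{lem:rows}. For $j>J-\log_2J$, use $q=\lfloor c_1\log(1/\delta)\rfloor$. Each row has norm at most $q^{m-1}\|F_j\|_\infty\le\delta$, and the errors $e^{-q}\|F_j\|_\infty$ sum to $o(\epsilon)$. These terms have total length $O(2^{Jm}/J^{m-1})$ and total size $O(2^{Jm})$.

For the remaining $j$, use $q=1$, after dividing $F_j$ into $n_j=\lceil C2^{-js}/\delta\rceil$ equal parts. If $n_j>1$, then both $2^j$ and $n_j$ are $O(2^{J/4})$. The total length and size are therefore
\[
O\Bigl(\sum_{j\le J-\log_2J}n_j2^{jm}\Bigr)=O(2^{Jm}/J^m).
\]
For large $r$, all the errors $\delta^r$ sum to $o(\epsilon)$. The paths do not depend on $f$, and the angles are linear in $g$. Lemma~\ref{lem:emulate} now gives (a).

For (b) we follow~\cite{dhm}. Using disjoint bumps, for each $N$ we find an $N$-dimensional space whose supremum-norm sphere of radius $cN^{-s/m}$ lies in $\mathcal H_s$. Compose the design rule with the coefficient map \eqref{eq:coordinates}, and let $N$ exceed the number of coefficients by one. By the Borsuk--Ulam theorem, some $f$ and $-f$ on this sphere have the same coefficients. Their outputs differ by at most $\epsilon$, so $2cN^{-s/m}\le3\epsilon$. Hence
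\[
(T+k)k^{m-1}\ge c\epsilon^{-m/s}.
\]
We may assume $1\le T\le\epsilon^{-m/s}$, so that $k=\Theta(\log(1/\epsilon))$, and the duration bound follows. Using the $O(K)$ pulse parameters in place of \eqref{eq:coordinates} gives $K\ge c\epsilon^{-m/s}$.

Finally, choosing the signs of $c\epsilon^{-m/s}$ disjoint bumps of height $3\epsilon$ shows that the $2\epsilon$-entropy of $\mathcal H_s$ is at least $c\epsilon^{-m/s}$. Comparison with \eqref{eq:pulseentropy} gives (c).
\end{pf}

The same topological argument shows that continuous design rules for gate-based networks need $L\ge c\epsilon^{-m/s}$. Pulses therefore again gain a factor $\log^{m-1}(1/\epsilon)$.

\section{Concluding remarks}\label{sec:end}

In the two models studied here, a pulse of long duration $T$ has effective depth $\Theta(T\log^{m-1}(T/\epsilon))$. This confirms the proposal of~\cite{thw} for two or more variables and determines the size of the advantage. For one variable the effective depth is linear in $T$. That is consistent with the constant speedup, and with the saturation under refinement, in their univariate experiments. With several variables and commuting encoding, Theorems~\ref{thm:analytic} and~\ref{thm:holder} place the saturation at about $\log^{m-1}(1/\epsilon)$ subpulses per unit time.

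The results are asymptotic, for fixed $m$ and $d$, and the constants may be large. They concern the existence of pulses and do not address training or noise. Our constructions have bounded amplitudes in Model II, but use strong controls in Model I. Theorem~\ref{thm:main}(a) and the lower bounds on pulse resources remain valid under any amplitude constraint. We have not proved that the same orders are attained when amplitudes are bounded and the encoding cannot be modulated. For discontinuous design rules on H\"older classes, a gap of one logarithm also remains.

\end{document}
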